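# Cartel Profits under Product Differentiation with Log-Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how much a cartel can earn in repeated price competition among asymmetric single-product firms with constant unit costs. Valuations are jointly log-concave, no two options are perfect substitutes, and strategies are pure. If the discount factor satisfies $k-1<1/(1-\delta)<k$, then the largest equilibrium profit and the largest consumer harm are both of the order of the average gap between a consumer's best and $k$-th best option at marginal-cost prices. The constants depend on $\delta$ alone. In general, the lower bound is for Nash equilibria that threaten arbitrarily low prices. Under a weak form of strategic complementarity, which holds in the uniform Mussa–Rosen model and in the logit model, a subgame perfect grim-trigger agreement suffices, with a constant that also depends on the degree of complementarity.

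**Keywords:** *Cartel Stability, Collusion, Product Differentiation, Log-Concavity.*

## 1. Introduction

We ask how much a cartel can earn when its members sell differentiated products. For identical firms with a homogeneous good the answer is classical: $n$ firms can sustain the monopoly profit if $\delta\ge 1-1/n$, and nothing otherwise (Tirole, 1988). Once products and costs differ, counting firms is no longer informative. Each seller has close and distant rivals, and a cartel can relax its incentive constraints by shifting market shares, taking turns or leaving some firms outside.

Earlier work mostly fixes a demand system and a form of agreement. Deneckere (1983), Chang (1991) and Ross (1992) study symmetric duopolies. With quality differences, Häckner (1994) finds that the high-quality firm is the one most tempted to cheat, whereas Symeonidis (1999) finds the opposite in another model. Bos and Marini (2019) consider $n$ firms with heterogeneous costs in the model of Mussa and Rosen (1978). For an agreement that preserves competitive market shares, they trace the incentive to deviate to the competitive price-cost margin. Bos, Marini and Saulle (2020) study cartel formation in that setting, and Miller, Sheu and Weinberg (2021) estimate a model with a uniform overcharge. Miklós-Thal (2011) leaves the agreement unrestricted, but for a homogeneous good. She shows that cost asymmetry does not raise the discount factor needed for some collusion.

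We leave both the agreement and the pattern of differentiation free, within the log-concave discrete choice framework of Caplin and Nalebuff (1991). Let $G_k$ be the average amount by which a consumer prefers her best option to her $k$-th best when all goods are sold at cost. The quantity $G_2$ is a familiar measure of competitive margins. It is the industry profit under competition in personalized prices (Thisse and Vives, 1988), and it approximates the markup, up to a constant, in large symmetric markets (Gabaix et al., 2016).

We prove that $G_k$ plays the same role for collusion, where $k-1<1/(1-\delta)<k$. No pure-strategy equilibrium harms consumers by more than a constant times $G_k$, and some equilibrium earns a constant fraction of $G_k$. The constants do not depend on the number of firms, their costs, their products or the dimension of consumer tastes. In general that equilibrium relies on threats of arbitrarily low prices. Under a weak complementarity condition, reversion to static competition is enough.

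It follows that the textbook values $1/2,2/3,3/4,\dots$ are the only discount factors across which cartel profit can change by an unbounded factor. On a quality ladder with uniform tastes, equal costs and every product worth its cost, cartel profit is of the order of the quality difference between the top firm and the $k$-th firm from the top. We know of no earlier two-sided bound of this kind for asymmetric differentiated oligopoly at a fixed discount factor.

Section 2 sets out the model, Section 3 proves the main result, and Section 4 concludes. The appendices give explicit bounds for patient firms and examine the assumptions.

## 2. Model

Firms $N=\{1,\dots,n\}$, with $n\ge2$, set prices simultaneously in periods $t=0,1,\dots$. They observe past prices and share a discount factor $\delta\in(0,1)$. Firm $i$ sells one product at constant unit cost $c_i$. We describe its price by the margin $\mu_i=p_i-c_i\in\mathbb R$.

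In each period, every member of a unit mass of consumers buys at most one unit. A consumer obtains $V_i-p_i$ from product $i$ and zero from not buying. Write $w_i=V_i-c_i$.

**Assumption 1.** The distribution of $w=(w_1,\dots,w_n)$ is log-concave, and none of the variables $w_i$ and $w_i-w_j$ ($i\ne j$) is almost surely constant.

Log-concavity means that
$$\Pr(A'')\ge \Pr(A)^{\lambda}\Pr(A')^{1-\lambda}\tag{2.1}$$
for all $\lambda\in(0,1)$ and all Borel sets with $\lambda A+(1-\lambda)A'\subset A''$. It holds whenever $w$ is an affine function of a taste vector with a log-concave density (Prékopa, 1973; Borell, 1974). Examples are the logit and probit models, and the Mussa–Rosen model $V_i=\theta v_i$ with $0<v_1<\dots<v_n$ and $\theta$ having a log-concave density. The market need not be covered.

We use three standard consequences. The vector $w$ has finite moments. Nonconstant affine functions of $w$ have no atoms, so ties can be ignored. Finally, $y\mapsto\Pr(X>y)$ is log-concave whenever $X$ is a concave function of $w$.

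For $S\subset N$, let
$$u_{-S}=\max\Big\{0,\ \max_{j\notin S}(w_j-\mu_j)\Big\},\qquad u=u_{-\emptyset}.$$
The demand, profit and deviation profit of firm $i$ are
$$D_i=\Pr(w_i-u_{-i}>\mu_i),\qquad \pi_i=\mu_iD_i,\qquad \pi_i^d=\max_{y\ge0}\ y\Pr(w_i-u_{-i}>y).$$

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the list $w_1,\dots,w_n,0,0,\dots$ in decreasing order, and define
$$G_k=\mathbb E\big[w_{(1)}-w_{(k)}\big].$$
A consumer's loss relative to marginal-cost pricing is $\varphi=(w_{(1)}-u)^+$, and *consumer harm* is $h(\mu)=\mathbb E\varphi$. A customer of firm $i$ has $\varphi\ge\mu_i$, so
$$\sum_i\pi_i^+\le h.\tag{2.2}$$

An *equilibrium* is a Nash equilibrium of the repeated game in pure strategies, which may condition on a public randomization device. Let $\Pi(\delta)$ and $H(\delta)$ be the suprema, over equilibria, of expected discounted average industry profit and consumer harm. A firm can play a static best reply in period $t$ and price at cost afterwards. Every equilibrium path $(\mu^t)$ therefore satisfies
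$$\mathbb E\,\pi_i^d(\mu^t)\le\sum_{t'\ge t}\delta^{t'-t}\,\mathbb E\,\pi_i^+(\mu^{t'})\qquad\text{for all } i,t.\tag{2.3}$$

One further condition is used only to obtain subgame perfection. Let $b_i(\mu_{-i})$ be the static best-reply margin, taken to be zero if firm $i$ cannot sell at a positive margin. An infinite margin stands for a withdrawn product. Let $\kappa\ge1$.

**Condition SC($\kappa$).** For every $i$, if $\mu'_{-i}\ge\mu_{-i}\ge0$, then $b_i(\mu'_{-i})\ge b_i(\mu_{-i})/\kappa$.

The case $\kappa=1$ is strategic complementarity. Appendix 2 shows that the Mussa–Rosen model with uniform tastes satisfies SC($2e$) for all qualities and costs.

## 3. Profitability of Collusion

**Theorem 1.** *Let $k\ge2$ be an integer with $k-1<1/(1-\delta)<k$.*

*(i) There is a constant $C$, depending only on $\delta$, such that in every market satisfying Assumption 1,*
$$G_k/C\ \le\ \Pi(\delta)\ \le\ H(\delta)\ \le\ C\,G_k .$$

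*(ii) If SC($\kappa$) also holds, then a profit of at least $G_k/C'$ is earned in a subgame perfect equilibrium with constant prices and grim-trigger reversion to a static Nash equilibrium. The constant $C'$ depends only on $\delta$ and $\kappa$, and no firm prices below cost on or off the path.*

The middle inequality in (i) follows from (2.2). To prove the rest, we first describe groups of close substitutes. We then bound consumer harm from above and construct a profitable agreement.

### 3.1. Groups of close substitutes

The first lemma is a classical fact about increasing hazard rates (Barlow and Marshall, 1964; see Dhangwatnotai, Roughgarden and Yan, 2015, for its use in pricing).

**Lemma 1.** *Let $X$ be an integrable, atomless, concave function of $w$. Put $Q(y)=\Pr(X>y)$, suppose $Q(0)>0$, and let $L=\mathbb E[X\mid X>0]$. Then $Q(y)\ge Q(0)e^{-y/L}$ for $0\le y\le L$, and $Q(-y)\le Q(0)e^{y/L}$ for $y\ge0$. In particular, at every price vector,*
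$$\mathbb E(w_i-u)^+\le \mathbb E(w_i-u_{-i})^+\le e\,\pi_i^d.\tag{3.1}$$

*Proof.* The function $\psi=-\ln(Q/Q(0))$ is convex and vanishes at zero. Given $X>0$, the variable $\psi(X)$ is standard exponential, so $\psi(L)\le1$ by Jensen's inequality. Convexity gives both bounds. For (3.1), take $X=w_i-u_{-i}$ and let firm $i$ charge the margin $L$. ∎

For a nonempty $S\subset N$, define
$$g_S=\min_{i\in S}w_i-\max\Big\{0,\max_{j\notin S}w_j\Big\},\qquad \sigma_S=\max_{i\in S}w_i-\min_{i\in S}w_i,\qquad x_S=w_{(1)}-\max_{i\in S}w_i .$$
These are the lead of the group over all other options, the spread within it, and its distance from the consumer's best option. The function $g_S$ is concave and $\sigma_S$ is a seminorm. With $g_S^-=\max\{-g_S,0\}$, we have
$$g_S^-\le x_S+\sigma_S.\tag{3.2}$$

Let $M_S=\Pr(g_S>0)$. We consider only sets with $M_S>0$, and put
$$L_S=\mathbb E[g_S\mid g_S>0],\qquad s_S=\mathbb E[\sigma_S\mid g_S>0].$$
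The event $g_S>0$ says that $S$ consists of the consumer's $|S|$ best options. Hence
$$\sum_{|S|=m}M_SL_S=G_{m+1}-G_m,\qquad \sum_{|S|=m}M_Ss_S\le G_m.\tag{3.3}$$
By Lemma 1 and Markov's inequality, the set $Z_S=\{g_S>L_S/2,\ \sigma_S\le4s_S\}$ satisfies
$$\Pr(Z_S)\ge(e^{-1/2}-1/4)M_S\ge M_S/3.\tag{3.4}$$

Throughout, $0<\varepsilon\le1/400$. Call $S$ an *$\varepsilon$-cluster* if $|S|\ge2$ and $s_S\le\varepsilon L_S$. This definition involves only those consumers who rank $S$ on top. The next lemma extends it to all consumers, which matters because a cartel can steer other buyers to $S$. Its proof adapts Borell's (1974) argument for tails of seminorms.

**Lemma 2.** *Every $\varepsilon$-cluster $S$ satisfies*
$$\mathbb E(\sigma_S-100\,\varepsilon x_S)^+\le100\,M_Ss_S.\tag{3.5}$$
*Moreover, distinct $\varepsilon$-clusters of the same size are disjoint.*

*Proof.* Drop the subscript $S$, and note that $s>0$ by Assumption 1. Put $a=22s$. For $r>0$, let
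$$A_r=\{(2a/L)\,g^-\le r<\sigma\},\qquad \lambda=\frac a{a+r}.$$
Since $g$ is concave and $\sigma$ is a seminorm, every point of $\lambda A_r+(1-\lambda)Z$ satisfies
$$g>-\lambda\frac{rL}{2a}+(1-\lambda)\frac L2=0,\qquad \sigma>\lambda r-4(1-\lambda)s=\frac{18sr}{a+r}.$$
The event defined by these two inequalities has probability at most $M$. For $r\ge a$ it implies $\sigma>9s$, so its probability is then at most $M/9$. From (2.1) and (3.4),
$$\Pr(A_r)\le M\,3^{r/a}\quad(r<a),\qquad \Pr(A_r)\le \frac M9\,3^{-r/a}\quad(r\ge a).$$
Integrating over $r$ gives
$$\mathbb E\big(\sigma-(2a/L)g^-\big)^+=\int_0^\infty\Pr(A_r)\,dr\le\Big(2+\frac1{27}\Big)\frac{Ma}{\ln 3}\le44Ms .$$
Since $2a/L\le44\varepsilon\le1/2$, (3.2) yields $\sigma-(2a/L)g^-\ge(\sigma-88\varepsilon x)/2$. This proves (3.5).

Now suppose that distinct clusters $S,S'$ of equal size share a firm $i$, with $M_SL_S\le M_{S'}L_{S'}$. Pick $j\in S\setminus S'$. Where $g_{S'}>0$, we have $\sigma_S\ge w_i-w_j\ge g_{S'}$ and $x_S\le\sigma_{S'}$. Thus (3.5) gives
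$$(1-100\varepsilon^2)M_{S'}L_{S'}\le100\,\varepsilon M_SL_S,$$
which is impossible for $\varepsilon\le1/400$. ∎

The third lemma says that, within an average distance of order $G_k$ from her best option, a consumer finds either a cluster of at least $k$ firms or a large number of options.

**Lemma 3.** *Let $2\le k<K$ and $\Gamma=(1+1/\varepsilon)^{K-k}$. There is a family $\mathcal T$ of pairwise disjoint $\varepsilon$-clusters, each with at least $k$ members, such that the following holds. If $U$ is their union and*
$$Y=w_{(1)}-\max\Big\{w_{(K)},\ \max_{j\in U}w_j\Big\},$$
*then $\mathbb EY+\sum_{S\in\mathcal T}M_Ss_S\le\Gamma G_k$.*

*Proof.* Start with $U_k=\emptyset$. For $m=k,\dots,K-1$, let $\mathcal T_m$ consist of all $\varepsilon$-clusters of size $m$ that are disjoint from $U_m$, and obtain $U_{m+1}$ by adding their members. Let $\mathcal T=\bigcup_m\mathcal T_m$. Its sets are pairwise disjoint by Lemma 2. Put
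$$Y_m=w_{(1)}-\max\Big\{w_{(m)},\max_{j\in U_m}w_j\Big\},$$
so that $\mathbb EY_k=G_k$ and $Y_K=Y$.

Let $\mathcal R_m$ be the sets of size $m$ that are disjoint from $U_m$ and are not $\varepsilon$-clusters. For $S\in\mathcal T_m\cup\mathcal R_m$, we have $Y_m=\sigma_S$ on $\{g_S>0\}$. These events are disjoint, so
$$\sum_{S\in\mathcal T_m\cup\mathcal R_m}M_Ss_S\le\mathbb EY_m.\tag{3.6}$$

If $Y_{m+1}>Y_m$, then $w_{(m)}$ exceeds both $w_{(m+1)}$ and every $w_j$ with $j\in U_{m+1}$. The consumer's $m$ best options then form a set of firms $S$ with $g_S>0$ that is disjoint from $U_{m+1}$. This set belongs to $\mathcal R_m$, and $Y_{m+1}-Y_m\le g_S$. Since $L_S<s_S/\varepsilon$ on $\mathcal R_m$, (3.6) gives
$$\mathbb EY_{m+1}+\sum_{S\in\mathcal T_m}M_Ss_S\le(1+1/\varepsilon)\,\mathbb EY_m .$$
Iterating proves the lemma. ∎

### 3.2. The upper bound

*Proof of the upper bound in Theorem 1.* Choose $\beta\in(\delta,1)$ such that $R=\beta/(\beta-\delta)<k$. Put
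$$\eta=\frac{1-R/k}2,\qquad K=6k,\qquad \varepsilon=\frac{\eta^2}{1200k},$$
and take $\mathcal T$, $U$ and $Y$ from Lemma 3. Given an equilibrium, write $\bar f=(1-\beta)\sum_t\beta^t\,\mathbb Ef(\mu^t)$. Averaging (2.3) with these weights gives
$$\overline{\pi_i^d}\le R\,\overline{\pi_i^+}\qquad\text{for every } i.\tag{3.7}$$

We first bound the profits of the clusters. Fix a price vector and $S\in\mathcal T$, and put $\pi_S^+=\sum_{i\in S}\pi_i^+$. Let $B_S$ be the set of consumers who buy from a member of $S$ with a positive margin. We claim that
$$\pi_j^d\ge(1-\eta)\pi_S^+-\frac1\eta\,\mathbb E[\sigma_S\mathbf 1_{B_S}]\qquad\text{for all } j\in S.\tag{3.8}$$
This is trivial if no margin in $S$ is positive. Otherwise let $\nu$ be the smallest positive margin in $S$. A consumer in $B_S$ pays a margin of at most $\nu+\sigma_S$, so
$$\pi_S^+\le\nu\Pr(B_S)+\mathbb E[\sigma_S\mathbf 1_{B_S}].$$
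She also has $w_j-u\ge\nu-\sigma_S$. By charging $(1-\eta)\nu$, firm $j$ therefore attracts everyone in $B_S$ with $\sigma_S<\eta\nu$. Markov's inequality gives
$$\pi_j^d\ge(1-\eta)\Big(\nu\Pr(B_S)-\frac1\eta\mathbb E[\sigma_S\mathbf 1_{B_S}]\Big).$$
The last two displays imply (3.8).

On $B_S$ we have $x_S\le\varphi$, so (3.5) yields
$$\mathbb E[\sigma_S\mathbf 1_{B_S}]\le100\,\varepsilon\,\mathbb E[\varphi\mathbf 1_{B_S}]+100M_Ss_S.$$
Now average (3.8) over $j\in S$ and over time. By (3.7) and $|S|\ge k$, the left side is at most $(1-2\eta)\overline{\pi_S^+}$. The sets $B_S$ are disjoint, so summing over $\mathcal T$ gives
$$\sum_{j\in U}\overline{\pi_j^+}\le\frac{100}{\eta^2}\big(\varepsilon\bar h+\Gamma G_k\big).\tag{3.9}$$

Next, the definition of $Y$ and $u\ge0$ imply
$$\varphi\le Y+\sum_{j\in U}(w_j-u)^++\frac1K\sum_{j\in N}(w_j-u)^+ .$$
Take expectations and average over time. Using (3.1), (3.7), (3.9) and (2.2), we obtain
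$$\bar h\le\Gamma G_k+\frac{100ek}{\eta^2}\big(\varepsilon\bar h+\Gamma G_k\big)+\frac{ek}K\,\bar h .$$
The total coefficient of $\bar h$ on the right is $e/12+e/6<3/4$, and $\bar h\le\mathbb Ew_{(1)}<\infty$. Hence
$$\bar h\le4(1+100ek/\eta^2)\,\Gamma G_k.$$
Discounted average harm is at most $\bar h\,(1-\delta)/(1-\beta)$, and all constants depend only on $\delta$. ∎

### 3.3. A profitable agreement

In the agreement that we construct, each cartel member serves at most a fraction $\rho$ of the demand it would have if it alone sold at cost.

**Lemma 4.** *For every $\rho\in(0,1)$ and $I\subset N$ there is a vector $\mu\ge0$ at which every firm outside $I$ plays a static best reply, and every $i\in I$ satisfies*
$$\pi_i\ge\rho\,\pi_i^d,\qquad D_i\le\rho\Pr(w_i>u_{-i}).\tag{3.10}$$

*Proof.* For $\mu_{-i}\in[0,\infty]^{n-1}$, let $Q(y)=\Pr(w_i-u_{-i}>y)$. This is jointly continuous in $y$ and $\mu_{-i}$. If $Q(0)>0$, log-concavity gives a unique maximizer $b_i$ of $yQ(y)$ and a unique $a_i>0$ with $Q(a_i)=\rho Q(0)$. Both are continuous at such $\mu_{-i}$, by uniqueness and because $yQ(y)\le y\Pr(w_i>y)\to0$ as $y\to\infty$.

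If $Q(0)=0$, put $a_i=b_i=0$. Continuity holds here too. Given $\xi>0$, all nearby vectors exceed $\mu_{-i}$ by at most $\xi$ in each coordinate. At those vectors $Q(\xi)=0$, so $a_i,b_i\le\xi$.

Thus $a_i$ and $b_i$ are continuous on a compact space, and hence bounded. Brouwer's theorem gives $\mu$ with $\mu_i=\max\{a_i,b_i\}$ for $i\in I$ and $\mu_i=b_i$ otherwise. The second inequality in (3.10) follows from $\mu_i\ge a_i$. The first is trivial if $\mu_i=b_i$. If $\mu_i=a_i>b_i$, then $\pi_i=\rho a_iQ(0)\ge\rho b_iQ(b_i)$. ∎

Fix $\rho$ with $1-\delta<\rho<1/(k-1)$. For part (i) of the theorem, where SC($\kappa$) is not assumed, put $\kappa=1$ in the following constants. Choose $\alpha$ and $\varepsilon$ such that
$$0<\alpha\le\frac1{72\kappa},\qquad \rho(k-1)e^{72\kappa\alpha}<1,\qquad \varepsilon=\frac{\alpha^k}{400}.$$

**Lemma 5.** *Let $\mu$ be as in Lemma 4, and let $S\subset I$ be an $\varepsilon$-cluster of size $m\le k-1$. Suppose that $\sum_{i\in S}D_i\le10M_S$, or that SC($\kappa$) holds. Then*
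$$\pi_i^d\ge\alpha^kM_SL_S/6\qquad\text{for every } i\in S.$$

*Proof.* Drop the subscript $S$. It suffices to show that all margins in $S$ are at least $\alpha^mL$. Indeed, on $Z$ we then have
$$w_i-u_{-i}\ge\min\{g,\ \alpha^mL-\sigma\}>\alpha^mL/2,$$
and (3.4) gives the result.

Suppose that some margin is smaller. The $m+1$ nested sets $T_r=\{j\in S:\mu_j<\alpha^rL\}$, $r=0,\dots,m$, are then nonempty. Hence $T_r=T_{r+1}$ for some $r<m$. Call this set $T$, and put $\omega=\alpha^rL$. Margins in $T$ are below $\alpha\omega$, margins in $S\setminus T$ are at least $\omega$, and $s\le\omega/400$.

For $j\in T$, let $Q_j(y)=\Pr(w_j-u_{-T}>y)$, and write $D_T=\sum_{i\in T}D_i$. On $Z$ we have $w_j-u_{-T}\ge\min\{g,\omega-\sigma\}>\omega/2$. Also, every consumer counted in $Q_j(\alpha\omega)$ buys from $T$. Thus
$$M/3\le Q_j(\omega/2)\le Q_j(\alpha\omega)\le D_T.\tag{3.11}$$
We claim that
$$Q_j(0)\le e^{72\kappa\alpha}\,Q_j(\alpha\omega).\tag{3.12}$$

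If $\sum_{i\in S}D_i\le10M$, then $Q_j(\alpha\omega)/Q_j(\omega/2)\le30$. Log-concavity gives $Q_j(0)/Q_j(\alpha\omega)\le30^{4\alpha}$, which implies (3.12).

Suppose instead that SC($\kappa$) holds. The function $Q_j$ is the demand of firm $j$ when the other members of $T$ withdraw. Let $Q'$ be its demand when, in addition, margins in $S\setminus T$ are lowered to $\omega$ and margins outside $S$ to zero. As before, $Q'(\omega/2)\ge M/3$. A consumer counted in $Q'(\omega/4)$ has $x=0$, and either $g>0$ or $\sigma>\omega/4$. By (3.5) and Markov's inequality,
$$Q'(\omega/4)\le M+400Ms/\omega\le2M.$$
Log-concavity gives $Q'(0)\le Q'(\omega/4)^2/Q'(\omega/2)\le12M$. The best reply to $Q'$ earns at least $\omega M/6$, so its margin is at least $\omega/72$.

By SC($\kappa$), the best reply $b$ to $Q_j$ satisfies $b\ge\omega/(72\kappa)\ge\alpha\omega$. Since $b$ maximizes $\ln y+\ln Q_j(y)$, the concave function $\ln Q_j$ has slope at least $-1/b$ on $[0,b]$. This gives (3.12) again.

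Finally, (3.10), (3.11) and (3.12) imply
$$0<D_T\le\rho\sum_{j\in T}Q_j(0)\le\rho(k-1)e^{72\kappa\alpha}D_T<D_T,$$
a contradiction. ∎

*Proof of the lower bounds in Theorem 1.* Lemma 4 with $I=\emptyset$ gives a static Nash equilibrium $\mu^*\ge0$, with profits $\pi_i^*$. Its repetition is a subgame perfect equilibrium at every discount factor. There is an absolute constant $C_0$ such that
$$G_2/e\le\sum_i\pi_i^*\le C_0G_2.\tag{3.13}$$
The first inequality follows from (3.1) and (3.3), since $w_i-u_{-i}\ge g_{\{i\}}$. The second is the upper bound just proved, applied at discount factor $1/4$.

*Choice of members.* Put
$$\zeta=(\rho-1+\delta)\alpha^k/6,\qquad \Lambda=2(1+1/\varepsilon+C_0/\zeta).$$
If $G_{m+1}\le\Lambda G_m$ for all $2\le m<k$, then repeating $\mu^*$ earns at least $G_k/(e\Lambda^k)$, and we are done. Otherwise take the largest $m$ with $2\le m<k$ and $G_{m+1}>\Lambda G_m$. Then $G_k\le\Lambda^kG_{m+1}$.

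Let $\mathcal S$ be the family of $\varepsilon$-clusters of size $m$ with
$$\sum_{i\in S}\pi_i^*\le\zeta M_SL_S.\tag{3.14}$$
In the first sum in (3.3), the sets that are not clusters contribute at most $G_m/\varepsilon$. The clusters that violate (3.14) are disjoint, so they contribute at most $C_0G_2/\zeta\le C_0G_m/\zeta$. Therefore
$$\sum_{S\in\mathcal S}M_SL_S\ge G_{m+1}-\frac\Lambda2G_m\ge\frac{G_k}{2\Lambda^k}.\tag{3.15}$$
Apply Lemma 4 with $I$ equal to the union of $\mathcal S$, and let $\mu$ be the resulting vector.

*Profit.* If $S\in\mathcal S$ sells at most $10M_S$, Lemma 5 gives $M_SL_S\le6\alpha^{-k}\sum_{i\in S}\pi_i^d$. Suppose that it sells more. By (3.2), Lemma 1 and (3.5),
$$\Pr(x_S\le L_S)\le\Pr(g_S>-2L_S)+\Pr(x_S\le L_S\le\sigma_S)\le(e^2+200\varepsilon)M_S<9M_S .$$
So a mass of at least $M_S$ of its customers has $\varphi\ge x_S>L_S$. The clusters have disjoint sets of customers, and $h\le e\sum_i\pi_i^d$ by (3.1). Combining the two cases gives
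$$\sum_{S\in\mathcal S}M_SL_S\le(6\alpha^{-k}+e)\sum_i\pi_i^d\le\frac{6\alpha^{-k}+e}{\rho}\sum_i\pi_i .$$
With (3.15), this shows that industry profit at $\mu$ is at least a constant times $G_k$.

*Incentives.* Firms play $\mu$ in every period. Deviations by a firm for which $\mu_i$ is a static best reply are ignored. Any other firm $i$ belongs to $I$ and has $\pi_i\ge\rho\pi_i^d>0$. It is deterred if its profit per period after a deviation is at most $(\rho-1+\delta)\pi_i^d$, because then deviating yields at most
$$(1-\delta)\pi_i^d+\delta(\rho-1+\delta)\pi_i^d\le\rho\pi_i^d\le\pi_i .$$

For part (i), let a rival $j$ respond with a permanently low price. This suffices, since the deviator then earns at most $\mathbb E(w_i-w_j+\mu_j)^+$ per period, which tends to zero as $\mu_j\to-\infty$.

For part (ii), Lemma 5 applies to every $S\in\mathcal S$. By (3.14), each $i\in S$ has
$$\pi_i^*\le\zeta M_SL_S\le(\rho-1+\delta)\pi_i^d.$$
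Permanent reversion to $\mu^*$ therefore suffices, and the resulting strategies are subgame perfect. ∎

### 3.4. Implications

The proof shows why the homogeneous-good count survives differentiation. If collusion multiplies competitive profit by a very large factor, the market must contain groups of very close substitutes. Within such a group, any member can take almost the whole profit of the group by undercutting. The group can exploit its lead over other products when it has fewer than $1/(1-\delta)$ members. Larger groups earn little in total, however sales are shifted across firms and periods.

**Corollary 1.** *Let $\delta<\delta'$, neither being of the form $1-1/m$ for an integer $m$. The ratio $\Pi(\delta')/\Pi(\delta)$ is bounded over all markets satisfying Assumption 1 with $G_2>0$ if and only if no number $1-1/m$ lies between $\delta$ and $\delta'$.*

*Proof.* If there is no such number, Theorem 1 applies to both discount factors with the same $k$. Suppose that $\delta<1-1/m<\delta'$. Take $m$ Mussa–Rosen firms with zero costs, $\theta$ uniform on $[1,2]$, and distinct qualities that converge to one. Then $G_m\to0$ and $G_{m+1}\to3/2$. By Theorem 1, $\Pi(\delta)\to0$ while $\Pi(\delta')$ stays bounded away from zero. ∎

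In the Mussa–Rosen model, $G_k$ is the average distance between the highest and the $k$-th highest of the functions $\theta\mapsto(\theta v_i-c_i)^+$. With equal costs this takes a simple form.

**Corollary 2.** *Consider the Mussa–Rosen model with $\theta$ uniform on $[\underline\theta,\overline\theta]\subset\mathbb R_{++}$ and a common unit cost $c\le\underline\theta v_1$. Let $k-1<1/(1-\delta)<k\le n$. Then the largest profit in a pure-strategy subgame perfect equilibrium equals*
$$\frac{\underline\theta+\overline\theta}2\,(v_n-v_{n-k+1})$$
*up to a factor that depends only on $\delta$.*

*Proof.* All $w_i$ are nonnegative and are ranked by quality, so the displayed quantity is $G_k$. Apply Theorem 1 with $\kappa=2e$. ∎

Competitive profit in this market is of the order of $\mathbb E[\theta](v_n-v_{n-1})$. The gain from collusion is therefore governed by the ratio $(v_n-v_{n-k+1})/(v_n-v_{n-1})$. Firms further down the ladder change it by a bounded factor at most, however many there are.

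Three limitations should be noted. First, the constants in Theorem 1 are very large, so the theorem identifies orders of magnitude and exact thresholds only. Appendix 1 gives small explicit constants at the price of a less precise $k$. Second, at $\delta=1-1/m$ the proof gives only $G_m/C\le\Pi(\delta)\le CG_{m+1}$. Third, for $\delta>1/2$ we do not know whether the lower bound holds in subgame perfect equilibrium with a constant independent of $\kappa$.

## 4. Conclusion

With log-concave valuations and pure strategies, one statistic determines the order of magnitude of both the largest cartel profit and the largest harm to consumers. Under competition it is the average gap between a consumer's best and second-best option. Under collusion, away from the critical discount factors, the second-best option is replaced by the $k$-th best, where $k$ is the first integer above $1/(1-\delta)$. The upper bound covers every market-sharing rule, rotation scheme, partial cartel and punishment. Under weak strategic complementarity, constant prices and grim-trigger strategies already come within a constant factor of it.

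## Appendix 1: The Case of Patient Firms

Write $\Delta=1/(1-\delta)$ and $\widetilde G_k=(G_1+\dots+G_k)/k$. Since $G_k$ is nondecreasing, $G_{\lceil k/2\rceil}/2\le\widetilde G_k\le G_k$.

**Proposition 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$.*

*(i) For every integer $K>e\Delta$, we have $H(\delta)\le K\widetilde G_K/(K-e\Delta)$. In particular, $H(\delta)\le2G_K$ if $K\ge2e\Delta$.*

*(ii) For every $\eta\in(0,1/2)$ and every positive integer $k<\eta\Delta^{1-2\eta}/2$, we have $H(\delta)\ge\eta\widetilde G_k/3$. In particular, if $\Delta>e$ and $k<\Delta/(4e\ln\Delta)$, then $H(\delta)\ge\widetilde G_k/(6\ln\Delta)$.*

As in Theorem 1(i), the lower bound uses threats of arbitrarily low prices.

*Proof.* (i) Sum the inequality $\varphi\le w_{(1)}-w_{(j)}+(w_{(j)}-u)^+$ over $j\le K$. By (3.1),
$$Kh\le K\widetilde G_K+e\sum_i\pi_i^d.$$
On an equilibrium path, let $\hat h=\sup_t\mathbb Eh(\mu^t)<\infty$. By (2.2) and (2.3), $\sum_i\mathbb E\pi_i^d(\mu^t)\le\Delta\hat h$ for all $t$. Hence $K\hat h\le K\widetilde G_K+e\Delta\hat h$.

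(ii) Choose $\rho\in(1-\delta,1)$ with $k\rho^{1-2\eta}\le\eta/2$, and apply Lemma 4 with $I=N$. The resulting $\mu$ is sustained by the threats used for Theorem 1(i).

Put $z_i=w_i-\mu_i$, and let $\tau$ be the average of the $k$ largest entries of $z_1,\dots,z_n,0,0,\dots$. Since $\tau$ is convex in $w$, the function $Q_i(y)=\Pr(z_i-\tau>y)$ is log-concave. Let $F(y)=\Pr(u-\tau>y)$. Fewer than $k$ of the $z_i$ can exceed $\tau$. So, for $y>0$,
$$\sum_iQ_i(y)\le kF(y),\qquad F(y)\le\sum_i\min\{D_i,Q_i(y)\}.$$

If $D_i>0$, then (3.10) forces $\mu_i>0$, and so $w_i>u_{-i}$ implies $w_i>u\ge\tau$. Thus $Q_i(-\mu_i)\ge D_i/\rho$ for every $i$. When $\mu_i\le\eta y$, log-concavity between $-\eta y$ and $y$ gives
$$Q_i(\eta y)\ge\rho^{2\eta-1}\min\{D_i,Q_i(y)\}.$$
It follows that
$$F(y)\le\sum_{i:\ \mu_i>\eta y}D_i+\frac\eta2F(\eta y).$$
Integrating over $y>0$ yields $\mathbb E(u-\tau)\le(2/\eta)\sum_i\pi_i\le2h/\eta$. Since $z\le w$, we conclude that $\widetilde G_k\le\mathbb E(w_{(1)}-\tau)\le3h/\eta$. The last statement is the case $\eta=1/(2\ln\Delta)$. ∎

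For an illustration, let $\theta$ be uniform on $[1,2]$, with $v_i=1+i/n$ and $c_i=v_i^2/2$. Then $w_i=\theta^2/2-(\theta-v_i)^2/2\ge0$, so $G_K\le K^2/(2n^2)$ for $K\le n$. If $K=\lceil2e\Delta\rceil\le n$, part (i) gives $H(\delta)\le(K/n)^2$. On this ladder, harm vanishes in all pure-strategy equilibria as $n(1-\delta)\to\infty$.

## Appendix 2: Complementarity in Standard Models

Best replies are increasing under logit demand, so SC(1) holds there. Quint (2014) gives conditions for strategic complementarity in other discrete choice models.

Now let $w$ be an affine function of a taste vector supported on a convex body in $\mathbb R^d$. Suppose that its density lies between two positive constants with ratio $r$. Then SC($\kappa$) holds with $\kappa=er(d+1)$.

To see this, let $\hat X$ be the maximum over the body of the concave function $X=w_i-u_{-i}$. If $\hat X\le0$, then $b_i=0$. Otherwise, shrink the set $\{X>0\}$ toward a maximizer by the factor $d/(d+1)$. The image lies in $\{X>\hat X/(d+1)\}$ and retains at least a fraction $1/e$ of the volume. Hence
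$$b_i\Pr(X>0)\ge\pi_i^d\ge\frac{\hat X}{er(d+1)}\Pr(X>0).$$
Also $b_i\le\hat X$. Since $\hat X$ is nondecreasing in the rivals' margins, the claim follows. The uniform Mussa–Rosen model is the case $d=r=1$.

## Appendix 3: Example without Log-Concavity

The upper bound in Theorem 1 fails for general distributions. Let $k-1<\Delta<k$, and choose $r>1$ with $k-1+1/r<\Delta$.

There are levels $\ell=0,\dots,J$, each with $k-1$ firms that have zero costs. Every firm at level $\ell$ has a home segment of consumers of mass $r^\ell$ (normalizing total mass does not affect the ratio below). These consumers value that firm's product, and the products of all firms at level $\ell-1$, at $r^{-\ell}$. They value all other products at zero, and they buy when indifferent to not buying.

If each firm at level $\ell$ charges $r^{-\ell}$, then every firm earns one. A deviator can at best add the $k-1$ segments of the next level, at a price of at most $r^{-\ell-1}$. Its deviation profit is therefore at most $k-1+1/r<\Delta$. The threat of a sufficiently low rival price holds it to zero afterwards, so these prices are sustained in equilibrium.

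Industry profit is $(k-1)(J+1)$. Every consumer above level zero has $k$ equally good best products, so $G_k=k-1$. The ratio $J+1$ is unbounded.
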